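\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill $\Box$\end{trivlist}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the convergence bound for steepest descent-like methods
for symmetric indefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the theorem of Vecharynski and Knyazev that underlies
preconditioned steepest descent-like methods for symmetric indefinite systems. As in their work,
the preconditioner is symmetric positive definite, and the preconditioned spectrum lies in two
intervals of equal length on opposite sides of zero. The theorem bounds the convergence factor of a
two-parameter stationary iteration and identifies the parameters that minimize the bound.
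We show that the minimum, and the uniqueness of the minimizer, can be read off from the values of the
residual polynomial at the four endpoints. Neither successive minimization over the parameters
nor an alternation argument is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Preconditioned Steepest Descent (PSD) solves a Symmetric Positive Definite (SPD) system $Ax=f$ by
successive line searches along $Tr^{(i)}$, where $T$ is an SPD preconditioner and
$r^{(i)}=f-Ax^{(i)}$ is the current residual. Each step multiplies the $A$-norm of the error by at most
$(\kappa-1)/(\kappa+1)$, where $\kappa$ is the ratio of the extreme eigenvalues of $TA$;
see, e.g.,~\cite{Greenbaum}.

If $A$ is symmetric \textit{indefinite}, a search along $Tr^{(i)}$ can make no progress.
Vecharynski and Knyazev~\cite{VK} showed that the role of PSD is then played by preconditioned
MINRES~\cite{PS} with restart length two, which they call PSDI. They assume that the spectrum
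of $TA$ satisfies
\begin{equation}\label{eq:spec}
\Lambda(TA)\subset\mathcal I=[a,b]\cup[c,d],\qquad a\le b<0<c\le d,\qquad b-a=d-c,
\end{equation}
and prove that each PSDI step multiplies the residual norm $\|r\|_T=(r,Tr)^{1/2}$ by at most
\begin{equation}\label{eq:rhoopt}
\rho_{opt}=\frac{|ad|-|bc|}{|ad|+|bc|}.
\end{equation}
This follows from their main result~\cite[Theorem~1]{VK}, which bounds the convergence factor of a
stationary iteration with two parameters and states that the best value of the bound is $\rho_{opt}$.
The bound itself is a standard spectral estimate. The work lies in the optimality statement,
which is proved in~\cite{VK} by minimizing over one parameter and then over the other.

Optimality can also be obtained from approximation theory. The polynomials of even degree that equal
one at zero and are smallest on two intervals of equal length are scaled Chebyshev polynomials
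composed with a quadratic; see Lebedev~\cite{Lebedev}, de Boor and Rice~\cite{dBR}, and, for general
polynomial mappings, Fischer and Peherstorfer~\cite{FP}. In degree two, their maximum modulus
is~\eqref{eq:rhoopt}. Their extremality follows from Achieser's alternation theorem for residual
polynomials; see~\cite[Theorem~3.2]{CSZ} or~\cite{Schiefermayr}. This is the shortest earlier route
known to us.

In this note we prove the whole theorem under assumption~\eqref{eq:spec}, using no outside result
other than the spectral theorem. In suitable coordinates, the deviations of the two parameters from their
optimal values enter the four endpoint values of the residual polynomial with all four possible pairs
of signs. Hence every deviation makes some endpoint worse, and this is the entire optimality argument.
The optimal polynomial and its uniqueness are classical; our contribution is the way they are verified.

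Section~\ref{sec:two} contains the proof, the resulting bound for PSDI, and a comparison with the
earlier arguments. Section~\ref{sec:one} treats the variant of PSDI with a single search direction.
In Section~\ref{sec:ex}, the same endpoint values give an example in which the PSDI bound is attained.
Section~\ref{sec:concl} concludes the note.

\section{The stationary and PSD-like iterations}\label{sec:two}

Throughout, $A$ is nonsingular, symmetric and indefinite, and $T$ is SPD.
The stationary iteration of~\cite{VK} is
\begin{equation}\label{eq:stat}
x^{(i+1)}=x^{(i)}+\alpha\, l^{(i)},\qquad l^{(i)}=TATr^{(i)}-\beta\, Tr^{(i)},\qquad i=0,1,\ldots,
\end{equation}
with fixed real parameters $\alpha$ and $\beta$. Its residuals satisfy
\begin{equation}\label{eq:res}
r^{(i+1)}=r^{(i)}-\alpha Al^{(i)}=p(AT)\,r^{(i)},\qquad p(\lambda)=1-\alpha\lambda(\lambda-\beta).
\end{equation}
PSDI instead takes $x^{(i+1)}$ to be the point of $x^{(i)}+\mathrm{span}\{Tr^{(i)},TATr^{(i)}\}$
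with the smallest residual $T$-norm.

\subsection{The convergence bound}

The following is Theorem~1 of~\cite{VK}. We add that the optimal pair is unique, even among all real pairs.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:spec}, and for real $\alpha$ and $\beta$ let
\[
\rho=\max_{\lambda\in\{a,b,c,d\}}\left|1-\alpha\lambda(\lambda-\beta)\right|.
\]
\begin{enumerate}
\item[(i)] If $b<\beta<c$ and $0<\alpha<\tau_\beta=2/\max_{\lambda\in\{a,d\}}\lambda(\lambda-\beta)$,
then $\rho<1$ and iteration~\eqref{eq:stat} satisfies $\|r^{(i+1)}\|_T\le\rho\,\|r^{(i)}\|_T$.
\item[(ii)] The pair
\[
\alpha_{opt}=\frac{2}{|ad|+|bc|},\qquad \beta_{opt}=c-|b|
\]
meets the conditions in (i) and gives $\rho=\rho_{opt}$. Every other real pair gives $\rho>\rho_{opt}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix $AT$ is self-adjoint in the inner product $(u,Tv)$ and has the same eigenvalues as its
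transpose $TA$. So, by~\eqref{eq:res} and the spectral theorem,
$\|r^{(i+1)}\|_T\le\max_{\mathcal I}|p|\cdot\|r^{(i)}\|_T$.
Both zeros of $\lambda(\lambda-\beta)$ lie in $(b,c)$, so this quadratic is positive on $\mathcal I$,
decreases on $[a,b]$ and increases on $[c,d]$. Hence $\max_{\mathcal I}|p|=\rho$, and
$0<\alpha\lambda(\lambda-\beta)\le2\alpha/\tau_\beta<2$ on $\mathcal I$, which gives $\rho<1$.

(ii) The intervals have equal length, so $\beta_{opt}=b+c=a+d$. Thus $\lambda(\lambda-\beta_{opt})$
equals $|bc|$ at $b$ and $c$, and equals $|ad|$ at $a$ and $d$. The conditions in (i) hold because
$b<b+c<c$ and $0<\alpha_{opt}<2/|ad|$.

For any real pair, put $\gamma=\alpha-\alpha_{opt}$ and $\varepsilon=\alpha(\beta-\beta_{opt})$, so that
\begin{equation}\label{eq:p}
p(\lambda)=1-(\alpha_{opt}+\gamma)\,\lambda(\lambda-\beta_{opt})+\varepsilon\lambda .
\end{equation}
Since $1-\alpha_{opt}|bc|=\alpha_{opt}|ad|-1=\rho_{opt}\ge0$, we have
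\begin{equation}\label{eq:four}
\begin{alignedat}{3}
-p(a)&=\rho_{opt}&&+|ad|\,\gamma&&+|a|\,\varepsilon,\\
 p(b)&=\rho_{opt}&&-|bc|\,\gamma&&-|b|\,\varepsilon,\\
 p(c)&=\rho_{opt}&&-|bc|\,\gamma&&+|c|\,\varepsilon,\\
-p(d)&=\rho_{opt}&&+|ad|\,\gamma&&-|d|\,\varepsilon.
\end{alignedat}
\end{equation}
For the pair $(\alpha_{opt},\beta_{opt})$ we have $\gamma=\varepsilon=0$, and so $\rho=\rho_{opt}$.
For any other pair, $(\gamma,\varepsilon)\ne(0,0)$. All four pairs of signs occur in~\eqref{eq:four},
so in one of the rows the last two terms are nonnegative and not both zero. Hence $\rho>\rho_{opt}$.
\end{proof}

The optimality in (ii) is not an artifact of the estimate. If the four endpoints are eigenvalues,
then by~\eqref{eq:res} the factor $\rho$ is attained when $r^{(i)}$ is a suitable eigenvector of $AT$.

The bound for PSDI now follows by comparison, as in~\cite[Corollary~1]{VK}.

\begin{corollary}\label{cor:psdi}
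Under assumption~\eqref{eq:spec}, PSDI satisfies $\|r^{(i+1)}\|_T\le\rho_{opt}\|r^{(i)}\|_T$.
\end{corollary}

\begin{proof}
The step~\eqref{eq:stat} with $\alpha_{opt}$ and $\beta_{opt}$ satisfies this bound, and it is among
the steps over which PSDI minimizes.
\end{proof}

Identities~\eqref{eq:four} also measure the cost of using inexact parameters.

\begin{corollary}\label{cor:sens}
Under assumption~\eqref{eq:spec}, for all real $\alpha$ and $\beta$,
\[
|bc|\,|\gamma|+\min\{|b|,c\}\,|\varepsilon|\ \le\ \rho-\rho_{opt}\ \le\
|ad|\,|\gamma|+\max\{|a|,d\}\,|\varepsilon|,
\]
where $\gamma=\alpha-\alpha_{opt}$ and $\varepsilon=\alpha(\beta-\beta_{opt})$.
\end{corollary}

\begin{proof}
For the lower bound, take a row of~\eqref{eq:four} whose last two terms are nonnegative.
For the upper bound, apply the triangle inequality to each row.
\end{proof}

The lower bound is an explicit instance of strong uniqueness in the sense of Newman and Shapiro~\cite{NS}.

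\subsection{Endpoint values vs successive minimization}

Our proof of (i) is a condensed form of the one in~\cite{VK}. The proofs of (ii) differ.
In~\cite{VK}, the best $\alpha$ is first found for each fixed $\beta$. The resulting factor is
rewritten in terms of a quotient of a maximum and a minimum, both depending on $\beta$. This quotient
is evaluated at $\beta_{opt}$ and compared with its values on either side, which requires identifying
the endpoints that attain the maximum and the minimum. Finally, $\alpha_{opt}$ is recovered by
substitution. Identities~\eqref{eq:four} replace all of these steps.

\subsection{Endpoint values vs alternation}

A proof by alternation has two stages. First, the candidate $p_{opt}$ is evaluated at the endpoints,
which gives~\eqref{eq:four} with $\gamma=\varepsilon=0$. Second, competitors are excluded, either by
citing the alternation theorem or by repeating its proof. In degree two, one supposes that $p$ is at
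least as good as $p_{opt}$ and forms the affine function $(p-p_{opt})/\lambda$. Allowing for the change
of sign of $\lambda$ across the gap, one finds that this function has weakly alternating signs at $a$,
$b$ and $c$, and concludes that it vanishes. This requires three distinct points, so the case $a=b$,
$c=d$ is treated separately.

Our proof carries out the first stage for a general $p$, using the same values of
$\lambda(\lambda-\beta_{opt})$, and the second stage becomes unnecessary. There is no auxiliary quotient,
no counting of zeros or sign changes, and no exceptional case.

Both arguments rest on a classical principle, expressed by Kolmogorov's criterion~\cite{Kolmogorov}:
a polynomial is optimal if no admissible perturbation lowers its modulus at all of its extremal points.
The simplification comes from writing the perturbation in the basis $\lambda(\lambda-\beta_{opt})$,
$\lambda$, in which this condition holds by inspection. The device is specific to degree two, whereas
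alternation applies in every degree.

\section{Residual minimization along a single direction}\label{sec:one}

The PSDI-1D method of~\cite{VK} fixes $\beta\in(b,c)$ in~\eqref{eq:stat} and chooses $\alpha$ at each
step to minimize $\|r^{(i+1)}\|_T$. Its bound~\cite[Corollary~2]{VK} is derived there from intermediate
formulas of the successive minimization, so we check that it also follows from our proof. Let
\[
m_\beta=\min_{\lambda\in\{b,c\}}\lambda(\lambda-\beta),\qquad
M_\beta=\max_{\lambda\in\{a,d\}}\lambda(\lambda-\beta).
\]

\begin{corollary}\label{cor:1d}
Under assumption~\eqref{eq:spec}, PSDI-1D with any $\beta\in(b,c)$ satisfies
\[
\|r^{(i+1)}\|_T\le\frac{M_\beta-m_\beta}{M_\beta+m_\beta}\,\|r^{(i)}\|_T .
\]
This factor is less than one, and it equals $\rho_{opt}$ for $\beta=\beta_{opt}$.
\end{corollary}

\begin{proof}
By the monotonicity noted in the proof of Theorem~\ref{thm:main}(i),
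$0<m_\beta\le\lambda(\lambda-\beta)\le M_\beta$ on $\mathcal I$. Thus $\alpha=2/(M_\beta+m_\beta)$
lies in $(0,\tau_\beta)$ and gives $\rho=(M_\beta-m_\beta)/(M_\beta+m_\beta)<1$. The minimizing
$\alpha$ does at least as well. For $\beta=\beta_{opt}$, we have $m_\beta=|bc|$ and $M_\beta=|ad|$.
\end{proof}

\section{An example}\label{sec:ex}

For a symmetric matrix, the polynomial bound for one cycle of a minimal residual method is known to be
attained by some initial residual~\cite{GG,Joubert}. In our setting, identities~\eqref{eq:four} provide
such a residual explicitly.

Let $a<b<0<c<d$ with $b-a=d-c$, and take $A=\mathrm{diag}(a,b,c,d)$ and $T=I$. Let the squared entries
of $r^{(0)}$ be proportional to the weights
\[
\omega_a=\frac{|bc|\,d}{d-a},\qquad \omega_b=\frac{|ad|\,c}{c-b},\qquad
\omega_c=\frac{|ad|\,|b|}{c-b},\qquad \omega_d=\frac{|bc|\,|a|}{d-a}.
\]
PSDI minimizes $\|p(A)r^{(0)}\|$ over all real polynomials of degree at most two with $p(0)=1$.
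These are exactly the polynomials~\eqref{eq:p} with arbitrary real $\gamma$ and $\varepsilon$,
so they satisfy~\eqref{eq:four}. Since
\[
\omega_a+\omega_d=|bc|,\quad \omega_b+\omega_c=|ad|,\quad
\omega_a|a|=\omega_d\,d,\quad \omega_b|b|=\omega_c\,c,
\]
the weighted mean of the four rows of~\eqref{eq:four} equals $\rho_{opt}$ for all $\gamma$ and
$\varepsilon$. Their weighted root mean square is $\|p(A)r^{(0)}\|/\|r^{(0)}\|$. This ratio is therefore
at least $\rho_{opt}$, with equality exactly when every row equals $\rho_{opt}$, that is, when
$\gamma=\varepsilon=0$.

Consequently, PSDI multiplies each entry of $r^{(0)}$ by $\pm\rho_{opt}$. The squared entries remain
proportional to the same weights, and the bound of Corollary~\ref{cor:psdi} is attained at every step.

\section{Conclusions}\label{sec:concl}

For an SPD preconditioner and a preconditioned spectrum in two intervals of equal length on opposite
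sides of zero, the theorem of Vecharynski and Knyazev follows from a spectral estimate and the four
identities~\eqref{eq:four}. The signs in these identities prove optimality and uniqueness. Their
coefficients bound the loss caused by inexact parameters, and their weighted mean shows that the PSDI
bound is sharp.

\end{document}
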